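\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ca}{\mathcal{A}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dc}{dc}
\newcommand{\AND}{\mathrm{AND}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{The Optimal Variance and Dimension Complexity\\ of DNF Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A family of labeled distributions has small variance if no bounded function
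correlates with the labels of many of its members. Such a family is hard for
linear classes, for correlation queries and for gradient-descent. Malach and
Shalev-Shwartz constructed a family labeled by DNF formulas with variance
$2^{-\Omega(n^{1/3})}$. In this work, we improve this bound to the best possible
one. For every $n\le s\le 2^n$, the smallest variance of a family labeled by
$s$-term DNFs is $2^{-\Theta(\Lambda)}$, where
$\Lambda=n^{1/3}(\log s)^{2/3}\log(2n/\log s)$. For polynomial-size formulas the
exponent is $\Theta(n^{1/3}\log^{5/3}n)$. We also show that $s$-term DNFs have
dimension complexity $2^{\Theta(\Lambda)}$ and maximal threshold degree
$\Theta(n^{1/3}\log^{2/3}s)$. This improves the lower bounds of Razborov and
Sherstov and of Minsky and Papert.
\end{abstract}

\noindent\textbf{Keywords:} DNF formulas, hardness of learning, correlation
queries, sign-rank, threshold degree

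\section{Introduction}

Let $\ca$ be a set of pairs $(f,\cd)$, where $f:\{0,1\}^n\to\{\pm1\}$ is a target
function and $\cd$ is a distribution over its inputs. Many learning methods see
the pair only through correlations
$\inner{f,\phi}_\cd=\E_{x\sim\cd}[f(x)\phi(x)]$, where $\phi$ is a feature, a
query or a coordinate of a gradient. \citet{MS20} measure how large these
correlations can be on average, using the \emph{variance}
\[
\Var(\ca):=\sup_{\norm{\phi}_\infty\le1}\ \E_{(f,\cd)\sim\ca}\inner{f,\phi}_\cd^2 .
\]
They prove that a family with small variance is both hard to approximate and hard
to learn. Their main construction is a family labeled by polynomial-size DNFs (up
to negation) with $\Var(\ca)\le2^{-\Omega(n^{1/3})}$. Each of their hardness results
for DNFs inherits its exponent from this bound, so it is natural to ask how small
the variance of DNFs can be.

In this work, we answer this question up to a constant factor in the exponent.
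Define
\[
\Lambda=\Lambda(n,s):=n^{1/3}\,(\log s)^{2/3}\,\log\frac{2n}{\log s}.
\]
We show that for all large $n$ and all $n\le s\le2^n$,
\[
\inf\big\{\Var(\ca)~:~\ca\text{ is labeled by $s$-term DNFs}\big\}=2^{-\Theta(\Lambda)} .
\]
Our main result, Theorem~\ref{thm:main}, constructs the hard family, and
Theorem~\ref{thm:upper} shows that it cannot be improved. For polynomial-size
formulas the exponent grows from $n^{1/3}$ to $n^{1/3}\log^{5/3}n$. For
$s=2^{n^\alpha}$ with $0<\alpha<1$ it is $n^{(1+2\alpha)/3}\log n$. Along with this,
we obtain the following results:
\begin{enumerate}
\item Linear classes of dimension $2^{\Theta(\Lambda)}$ are necessary and sufficient
for $s$-term DNFs. Below this dimension, on some DNF and some distribution, no
linear predictor of any norm has a smaller hinge-loss than the zero function.
\item The maximal threshold degree of an $s$-term DNF is
$\Theta(n^{1/3}\log^{2/3}s)$.
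\item Distribution-free weak learning of $s$-term DNFs from correlation queries has
complexity $2^{\Theta(\Lambda)}$. The lower bound extends to noisy gradient-descent.
\item Already for read-once DNFs, there is a family with variance
$n^{-\Omega(n^{1/3})}$ and dimension complexity $n^{\Omega(n^{1/3})}$.
\end{enumerate}

The improvement has two sources. We replace each term of the Minsky--Papert formula
by a DNF built from a code of length about $\log s$, which gains the factor
$(\log s)^{2/3}$. We then generate the family by permuting the coordinates of sparse
inputs, instead of using a pattern matrix, which gains the factor $\log(2n/\log s)$.

\section{Related Work}

We review the bounds that we improve, and the earlier ideas that our proofs use.

\subsection{Hardness of Approximation}

\paragraph{Polynomial Threshold Functions}
\citet{MP69} gave a read-once DNF of threshold degree $\Omega(n^{1/3})$, and
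\citet{KS04} proved the upper bound $O(n^{1/3}\log s)$ for all $s$-term DNFs. Their
argument gives $O(n^{1/3}\log^{2/3}s)$ when it is combined with the small-error
approximation of AND by \citet{BCWZ99}. So, the new part of item 2 is the lower
bound. \citet{OS10} obtained $\Omega(n^{1/3}\log^{2/3}n)$ for circuits of depth
\emph{three}, by composing with a parity of logarithmic size. Much stronger bounds
are now known for depth three and above \citep{She18a,SW19}. For polynomial-size DNFs,
we know of no earlier bound beyond that of Minsky and Papert.

Our construction starts from the usual dual polynomial for OR, supported on
multiples of squares \citep{KLS96,Spa08}, and uses its exponential decay, as do
\citet{She18a} and \citet{BKT18}. Cancelling the mass of wrong sign by subtracting a
tensor power is an idea from \citet{She18a} and \citet{SW19}. We add the code, which
multiplies both of the degrees in that argument by $\log s$.

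\paragraph{Linear Classes}
\citet{RS10} proved that polynomial-size DNFs have dimension complexity
$2^{\Omega(n^{1/3})}$, and the variance bound of \citet{MS20} is derived from their
spectral estimate. The same exponent appears in the discrepancy bounds of
\citet{BVW07} and \citet{She11}. We follow Razborov and Sherstov in combining a smooth
dual object with a variant of the bound of \citet{For02}. Our spectral estimate takes
place on a slice of the cube. Eigenvalue decay on the slice was used earlier by
\citet{Raz03}, for symmetric predicates.

\subsection{Computational Hardness}

\paragraph{Correlation Queries}
Distribution-free weak learning from correlation queries is governed by
representations with a large margin \citep{Fel08}. Besides $2^{\Omega(n^{1/3})}$, a
lower bound of roughly $\binom{n}{\log s}^{\Omega(1)}$ follows from parities on
$\log s$ variables \citep{BFJKMR94}. Our exponent is larger than the latter by a
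factor of order $(n/\log s)^{1/3}$. We make no claim about general statistical
queries, which can beat the dimension complexity on a subclass of DNFs \citep{Pat26}.

\paragraph{Upper Bounds}
A bound on the threshold degree alone does not limit the variance, since the values of
the polynomial may have very different magnitudes. \citet{KS06} controlled these
magnitudes for decision lists. We control them for all DNFs, using a potential function
which is a soft version of the frequent-variable rule of \citet{Bsh96} and
\citet{KS04}. We also expand conjunctions recursively, in the spirit of \citet{She18b}.

\section{Problem Setting}

The input space is $\cx=\{0,1\}^n$, and $|x|$ is the Hamming weight of $x$. A formula
takes the value $+1$ when it is satisfied and $-1$ otherwise, and an $s$-term DNF has at
most $s$ terms. We write $\log$ for the base-two logarithm. All implicit constants are
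universal. We use the following notions:
\begin{itemize}
\item A \textbf{distribution family} $\ca$ is a finite nonempty set of pairs $(f,\cd)$.
Expectations over $\ca$ are uniform.
\item The \textbf{dimension complexity} $\dc(\cf)$ of a class $\cf$ is the least $N$ for
which there is $\Psi:\cx\to\reals^N$ such that every $f\in\cf$ has some $w$ with
$f(x)\inner{w,\Psi(x)}>0$ for all $x$. We write $\dc(\ca)$ for the dimension complexity
of the functions in $\ca$.
\item The \textbf{threshold degree} of $f$ is the least degree of a polynomial $G$ with
$f(x)G(x)>0$ for all $x$.
\item A \textbf{signed measure} $\psi$ is a real function on a finite set, and
$\psi[\phi]:=\sum_x\psi(x)\phi(x)$.
\end{itemize}

We rely on three known results. For $K\le n/2$, let
$\Omega=\{y\in\{0,1\}^n:|y|=K\}$ be the slice, with the inner product given by the
uniform distribution. The group $S_n$ acts on it by permuting coordinates.

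\begin{theorem}[see \citealp{BI84,Fil16}]\label{thm:slice}
The space $\reals^\Omega$ is the orthogonal sum of pairwise non-isomorphic irreducible
representations $V_0,\dots,V_K$ of $S_n$, and $V_d$ contains the function
$v_d(y)=\prod_{j=1}^d(y_{2j-1}-y_{2j})$.
\end{theorem}

\begin{theorem}[\citealp{RS10}]\label{thm:rs}
Let $A\neq0$ be a real matrix with $t$ entries, all but at most $h$ of which have
absolute value at least $\gamma>0$. If $A_{ij}B_{ij}>0$ whenever $A_{ij}\ne0$, then
$\operatorname{rank}B\ge\gamma t/(\norm{A}\sqrt t+\gamma h)$, where $\norm{A}$ is the
operator norm.
\end{theorem}

\begin{theorem}[\citealp{BCWZ99}]\label{thm:and}
For $0<\delta<1/2$, the $\{0,1\}$-valued AND of $t$ bits is approximated at every point
to within $\delta$ by a polynomial of degree $O(\sqrt{t\log(1/\delta)})$.
\end{theorem}

\section{Distribution Families Generated by Permutations}

We first give a general method for bounding the variance, and then apply it to a
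specific DNF. Fix $f:\cx\to\{\pm1\}$, and a signed measure $\psi$ on the slice $\Omega$
with $f\psi\ge0$ and $1\le\norm{\psi}_1\le2$. Let $\cd=|\psi|/\norm{\psi}_1$, and
consider the family
\[
\ca(f,\psi)=\{(f\circ\sigma,\ \cd\circ\sigma)~:~\sigma\in S_n\}.
\]
If $\psi$ is nearly orthogonal to monomials of degree below $D$, and two samples from
$\cd$ have a small overlap, then the variance is exponentially small in $D$, with a base
that is as small as the relative overlap.

\begin{lemma}\label{lem:perm}
Let $p=K/n\le1/4$, let $1\le D\le K/2$ be an integer, and let $\eta,\theta,\gamma>0$ with
$\theta+2p\le1$. Assume that:
\begin{enumerate}
\item[(i)] $|\psi[h]|\le\eta$ for every monomial $h$ of degree less than $D$.
\item[(ii)] The sum of $|\psi(y)\psi(y')|$ over pairs with $|y\wedge y'|>\theta K$ is at
most $\eta$.
\item[(iii)] $|\psi(y)|\ge\gamma/|\Omega|$ for all but an $\eta/\gamma$ fraction of
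$y\in\Omega$.
\end{enumerate}
Then, for $\lambda=\eta^2(16/p)^D+4(\theta+2p)^D+\eta$, we have
\[
\Var(\ca(f,\psi))\le\lambda,\qquad \dc(\ca(f,\psi))\ge\frac{\gamma}{\sqrt\lambda+\eta}.
\]
\end{lemma}

\begin{proof}
We claim that for every $\phi:\Omega\to\reals$ and a uniform $\sigma\in S_n$,
\begin{equation}\label{eq:form}
\E_\sigma\psi[\phi\circ\sigma]^2\le\lambda\E_{y\sim\Omega}\phi(y)^2 .
\end{equation}
The left side is an $S_n$-invariant quadratic form. Its eigenspaces are therefore
subrepresentations, and by Theorem~\ref{thm:slice} each is a sum of some of the $V_d$.
So, its eigenvalues are $\lambda_d=\E_\sigma\psi[v_d\circ\sigma]^2/\E v_d^2$ for
$0\le d\le K$.

Suppose that $d<D$. The function $v_d\circ\sigma$ is a signed sum of $2^d$ monomials, so
$|\psi[v_d\circ\sigma]|\le2^d\eta$. Also, $\E v_d^2$ is at least the probability that
$(y_{2j-1},y_{2j})=(1,0)$ for all $j\le d$, which is at least
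$(K/2)^d(n/2)^d/n^{2d}=(p/4)^d$. Hence $\lambda_d\le\eta^2(16/p)^D$.

Suppose that $d\ge D$. Since $v_d$ takes values in $\{0,\pm1\}$, we have
$\E v_d^2=\Pr_\sigma[v_d(\sigma y)\ne0]$ for every $y\in\Omega$. Expanding the square gives
\[
\lambda_d\le\sum_{y,y'}|\psi(y)\psi(y')|\cdot
\Pr_\sigma\big[v_d(\sigma y')\ne0\ \big|\ v_d(\sigma y)\ne0\big].
\]
Under the conditioning, the $j$-th pair of coordinates read by $v_d\circ\sigma$ consists
of a one $i_j$ of $y$ and a zero $i'_j$ of $y$. The sequences $(i_j)$ and $(i'_j)$ are
independent, and each is drawn uniformly without replacement. If $v_d(\sigma y')\neq0$,
then there is $J\subseteq[d]$ such that $y'$ has a one at $i_j$ for $j\in J$ and at $i'_j$
for $j\notin J$. By a union bound over $J$, the conditional probability is at most
\[
\Big(\frac{|y\wedge y'|}{K}+\frac{K}{n-K}\Big)^d .
\]
When $|y\wedge y'|\le\theta K$ this is at most $(\theta+2p)^D$. For the other pairs we bound
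the probability by one and use (ii). Thus $\lambda_d\le4(\theta+2p)^D+\eta$, which proves
\eqref{eq:form}.

A uniform $\sigma$ gives a uniform member of the family, and
$\inner{f\circ\sigma,\phi}_{\cd\circ\sigma}=\psi[\phi\circ\sigma^{-1}]/\norm{\psi}_1$. So,
\eqref{eq:form} bounds the variance. Next, let $A_{\sigma,y}=|\Omega|\psi(\sigma y)$. This
matrix has $t=n!\,|\Omega|$ entries, and \eqref{eq:form} says that
$\norm{A}\le\sqrt{\lambda t}$. By (iii), at most $\eta t/\gamma$ entries are below $\gamma$
in absolute value. Every nonzero entry has the sign of $f(\sigma y)$, so
Theorem~\ref{thm:rs} bounds the dimension complexity.
\end{proof}

\subsection{Variance of the Coded Minsky--Papert Function}

We now state our main result.

\begin{theorem}\label{thm:main}
There is a universal constant $c>0$ such that for all large $n$ and all $n\le s\le2^n$,
there is a distribution family $\ca$ over $\{0,1\}^n$ for which:
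\begin{itemize}
\item The functions in $\ca$ are obtained by permuting the variables of one $s$-term DNF,
whose literals are all negated variables.
\item $\Var(\ca)\le2^{-c\Lambda(n,s)}$ and $\dc(\ca)\ge2^{c\Lambda(n,s)}$.
\end{itemize}
There is also such a family with a read-once DNF, for which
$\Var(\ca)\le n^{-cn^{1/3}}$ and $\dc(\ca)\ge n^{cn^{1/3}}$.
\end{theorem}

The construction has two integer parameters, $k\ge1$ and $q\ge q_0$, where $q_0$ is a large
universal constant. Eventually $k$ will be of order $\log s$. We do not optimize the
constants. Throughout this subsection,
\[
a=2^{63},\quad m=q^4,\quad b=am^2,\quad p=q^{-2},\quad \beta=\frac1{2am},\quad
r=\lfloor k/20\rfloor,\quad D=(r+1)m .
\]
Note that $km/20\le D\le km$. The variables come in \emph{blocks} of $b$ bits. A
\emph{group} consists of $2k$ blocks, indexed by $[k]\times\{0,1\}$, and there are $m$
groups. We write $n_0=2kmb$ for the total number of these variables, and $\mu$ for the
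distribution of a block whose bits are independent and equal to one with probability $p$.

We begin with a single block.

\begin{lemma}\label{lem:block}
There are distributions $P=P'+\alpha\mu$ and $Q=Q'+\alpha\mu$ on $\{0,1\}^b$, where
$P',Q'\ge0$ and $1/(2a)\le\alpha\le1$, such that:
\begin{enumerate}
\item[(a)] $P[h]=Q[h]$ for every polynomial $h$ of degree at most $m$.
\item[(b)] $P(0)\ge1-2^{-60}$ and $Q(0)\le e^{-pb}$.
\item[(c)] $P'[e^{\beta|x|}]\le2$ and $Q'[e^{\beta|x|}]\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t_0=1$ and $t_j=aj^2$ for $1\le j\le m$, and let
$\kappa_j=\prod_{i\ne j}t_i/(t_i-t_j)$. By Lagrange interpolation,
$u(0)=\sum_j\kappa_ju(t_j)$ for every univariate $u$ of degree at most $m$. In particular,
$\sum_j\kappa_j=1$. For $j\ge1$ we have
\[
|\kappa_j|=\frac{1}{aj^2-1}\cdot\frac{2\,(m!)^2}{(m-j)!\,(m+j)!}
=\frac{2}{aj^2-1}\prod_{i=1}^j\Big(1-\frac j{m+i}\Big)\le\frac{3}{aj^2}\,e^{-j^2/(2m)} .
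\]
As $\beta t_j=j^2/(2m)$, we get $\sum_{j\ge1}|\kappa_j|e^{\beta t_j}\le5/a$, and so
$0<\kappa_0\le1+5/a$. Let $U_t$ be uniform on the strings of weight $t$, and define
\[
P'=\frac1Z\Big(U_0+\sum_{\kappa_j<0}|\kappa_j|U_{t_j}\Big),\qquad
Q'=\frac1Z\sum_{\kappa_j>0}\kappa_jU_{t_j},\qquad \alpha=\frac1{aZ},
\]
where $Z=1+\sum_{\kappa_j<0}|\kappa_j|+1/a\in[1,1+6/a]$. Both $P$ and $Q$ have total mass
one. For every $h$, the map $t\mapsto U_t[h]$ is a polynomial of degree at most $\deg h$,
which gives (a). Part (b) holds since $P(0)\ge1/Z\ge1-6/a$ and $Q(0)\le\mu(0)$. Both
quantities in (c) are at most $(1+5/a)e^\beta+5/a\le2$.
\end{proof}

Next, we need a code, which the Gilbert--Varshamov argument supplies.

\begin{lemma}\label{lem:code}
There are a linear code $\cc\subseteq\mathbb F_2^k$ and a word $z^*$ at distance more than
$3r$ from $\cc$, such that any $r$ coordinates of a uniform codeword are uniform, and
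$|\cc|\binom{k}{2r}\le2^k$.
\end{lemma}

\begin{proof}
Take a maximal linear code with no nonzero word of weight at most $r$, and let $\cc$ be its
dual. Then any $r$ coordinates of $\cc$ are uniform. By maximality, the balls of radius $r$
around the first code cover $\mathbb F_2^k$. Hence
$|\cc|\le\sum_{j\le r}\binom kj\le2^{0.29k}$, by the entropy bound. The same bound gives
$\sum_{j\le3r}\binom kj\le2^{0.61k}$. So, $|\cc|\sum_{j\le 3r}\binom kj<2^k$, which yields
both $z^*$ and the last claim.
\end{proof}

\paragraph{The Formula}
Call an assignment to a group \emph{accepting} if there is $z\in\cc$ such that at most $2r$
of the $k$ blocks $(i,z_i)$ are nonzero. Let $f(x)=1$ if some group of
$x\in\{0,1\}^{n_0}$ is accepting, and $f(x)=-1$ otherwise. This is a DNF with at most $m2^k$
terms: a term picks a group, a codeword $z$ and $k-2r$ of the blocks $(i,z_i)$, and requires
all their bits to be zero. For $k=1$ we have $r=0$ and $\cc=\{0\}$, so $f$ is a read-once
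formula of the Minsky--Papert type.

For $z\in\mathbb F_2^k$, let $M_z$ be the distribution on a group in which the blocks are
independent, block $(i,z_i)$ is drawn from $P$, and block $(i,1-z_i)$ is drawn from $Q$. Let
\[
M_+=\E_{z\in\cc}M_z,\qquad M_-=\E_{z\in z^*+\cc}M_z .
\]
The key step is to turn these into two distributions that $f$ tells apart, and that
low-degree polynomials do not.

\begin{lemma}\label{lem:dual}
Let $\nu_-=M_-^{\otimes m}$. There is a distribution $\nu_+\le2M_+^{\otimes m}$, supported on
$f^{-1}(1)$, such that $\nu_+[h]=\nu_-[h]$ for every polynomial $h$ of degree less than $D$.
Moreover, $\nu_-(f=1)\le m2^ke^{-kmq^2}$.
\end{lemma}

\begin{proof}
Let $h$ be a monomial of degree less than $D$ on one group. Then $M_z[h]$ is a product of $k$
factors, where factor $i$ depends only on $z_i$. By Lemma~\ref{lem:block}(a), this factor is
constant unless $h$ has more than $m$ variables in the blocks $(i,0),(i,1)$. This happens for
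at most $r$ indices $i$. Any $r$ coordinates are uniform in both $\cc$ and $z^*+\cc$, so
$M_+[h]=M_-[h]$. It follows that $M_+^{\otimes m}$ and $\nu_-$ agree on all polynomials of
degree less than $D$.

We now remove the mass that $M_+^{\otimes m}$ puts on $f^{-1}(-1)$. Write
$P=(1-\epsilon)U_0+\epsilon R$, where $U_0$ is the point mass at zero, $R(0)=0$ and
$0<\epsilon\le2^{-60}$. For $E\subseteq[k]$, obtain $M_{z,E}$ from $M_z$ by drawing block
$(i,z_i)$ from $R$ if $i\in E$, and setting it to zero otherwise. Then
\[
M_z=\sum_E\pi(E)M_{z,E},\qquad\text{where }\pi(E)=\epsilon^{|E|}(1-\epsilon)^{k-|E|}.
\]
If $u(E)$ is a polynomial of degree at most $r$ in the indicator vector of $E$, then M\"obius
inversion gives
\[
u(E)=\sum_{F\subseteq E,\,|F|\le r}\ \sum_{H\subseteq F}(-1)^{|F|-|H|}u(H)
=\sum_{|H|\le r}c_{E,H}\,u(H),
\]
with coefficients $|c_{E,H}|\le2^k$ that do not depend on $u$. Define
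\[
\pi'(H)=\begin{cases}
\pi(H)&|H|>2r,\\
0&r<|H|\le2r,\\
-\sum_{|E|>2r}\pi(E)\,c_{E,H}&|H|\le r .
\end{cases}
\]
Then $\pi'[u]=0$ for every such $u$. Also $|\pi'|\le\pi$, since for $|H|\le r$ the inequality
$60(r+1)\ge3k$ gives
\[
|\pi'(H)|\le4^k\epsilon^{2r+1}\le2^{-k}\epsilon^r\le\pi(H).
\]
The signed measure $\xi=\E_{z\in\cc}\sum_E\pi'(E)M_{z,E}$ has three properties:
\begin{itemize}
\item $|\xi|\le M_+$, because $|\pi'|\le\pi$.
\item $\xi=M_+$ on non-accepting assignments, because $M_{z,E}$ is supported on accepting
assignments when $z\in\cc$ and $|E|\le2r$.
\item $\xi[h]=0$ for every monomial $h$ of degree at most $r$, because $M_{z,E}[h]$ depends on
at most $r$ coordinates of $E$.
\end{itemize}
Let $\nu_+=M_+^{\otimes m}-\xi^{\otimes m}$. The first property gives
$0\le\nu_+\le2M_+^{\otimes m}$, and the second shows that $\nu_+$ vanishes on $f^{-1}(-1)$. A
monomial $h$ of degree less than $(r+1)m$ has degree at most $r$ in some group, so
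$\xi^{\otimes m}[h]=0$ by the third. Hence $\nu_+[h]=\nu_-[h]$. Taking $h=1$ shows that $\nu_+$
is a distribution.

Finally, let $z\in z^*+\cc$. For every $z'\in\cc$, at least $3r+1$ of the blocks $(i,z'_i)$ are
drawn from $Q$ under $M_z$. So, a sample from $M_z$ is accepting only if at least $r+1$ of its
$k$ blocks drawn from $Q$ are zero. This has probability at most $2^ke^{-pb(r+1)}$. Since
$pb(r+1)=amq^2(r+1)\ge kmq^2$, a union bound over the groups completes the proof.
\end{proof}

It remains to move these distributions to a slice and apply Lemma~\ref{lem:perm}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first take $n=4n_0=8akm^3$ and $K=pn$. Note that $K/q$ is an integer, $2D\le K\le n_0$, and
$\beta K=4kmq^2$. Write a point of $\Omega$ as $y=(x,u)$, with $x\in\{0,1\}^{n_0}$ and
$u\in\{0,1\}^{3n_0}$, and let $f$ ignore $u$. For a measure $\nu$ on $\{0,1\}^{n_0}$, define the
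measure $\tilde\nu$ on $\Omega$ by
\[
\tilde\nu(x,u)=\nu(x)\Big/\binom{3n_0}{K-|x|}.
\]
That is, we discard $x$ if $|x|>K$, and otherwise complete it with a uniform $u$ of the right
weight. Let
\[
\psi=\tilde\nu_+-\tilde\nu_-\cdot\ind\{f=-1\},\qquad \eta=e^{-kmq},\qquad\theta=\frac2q,\qquad
\gamma=\frac{(2a)^{-2km}}{n+1}.
\]
Clearly $f\psi\ge0$. The estimates below hold for all $k\ge1$, once $q_0$ is large enough.

\emph{Moments.} Let $x,x'$ be independent blocks, each drawn from $P$ or from $Q$. We use
Lemma~\ref{lem:block}(c), together with $e^\beta-1\le2\beta$, $2\beta pb=q^2$ and
$2\beta p^2b=1$, to get
\begin{equation}\label{eq:moments}
\E e^{\beta|x|}\le2+e^{2\beta pb}\le3e^{q^2},\qquad
\E e^{\beta|x\wedge x'|}\le2+2+e^{2\beta p^2b}\le7 .
\end{equation}
In the second bound we used $|x\wedge x'|\le\min\{|x|,|x'|\}$, except when both blocks come from
the component $\mu$. Observe that $\nu_++\nu_-\le3\nu$, where
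$\nu=\frac23M_+^{\otimes m}+\frac13M_-^{\otimes m}$. This $\nu$ is a mixture of product
distributions over $2km$ blocks, each of which is drawn from $P$ or from $Q$.

\emph{Condition (i).} By \eqref{eq:moments}, Markov's inequality and Lemma~\ref{lem:dual}, the
total mass discarded in passing from $\nu_+,\nu_-$ to $\psi$ is at most
\[
3\,(3e^{q^2})^{2km}e^{-4kmq^2}+m2^ke^{-kmq^2}\le\eta .
\]
The two parts of $\psi$ have disjoint supports, so $1\le2-\eta\le\norm{\psi}_1\le2$. Let
$h=\prod_{i\in S}x_i\prod_{i\in T}u_i$ have degree less than $D$. Its average over the strings $u$
of weight $K-|x|$ is
\[
\bar h(x)=\prod_{i\in S}x_i\cdot\prod_{j=0}^{|T|-1}\frac{K-|x|-j}{3n_0-j}.
\]
This polynomial has degree less than $D$, so $\nu_+[\bar h]=\nu_-[\bar h]$. It also satisfies
$|\bar h|\le1$ on all of $\{0,1\}^{n_0}$, since $K,|x|,j\le n_0$. Therefore $|\psi[h]|$ is at most
the discarded mass, which gives (i).

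\emph{Condition (ii).} We have $|\psi|\le3\tilde\nu$. Let $t=K/q$, so that $t\ge\beta t=4kmq$. By
\eqref{eq:moments}, independent $x,x'\sim\nu$ have $|x\wedge x'|>t$ with probability at most
$7^{2km}e^{-4kmq}$. Given $x$ and $x'$ of weight at most $K$, the completions $u,u'$ are
independent and uniform, with given weights of at most $K$. A union bound over the $t$-subsets of
the ones of $u'$ gives
\[
\Pr\big[|u\wedge u'|\ge t\big]\le\binom Kt\Big(\frac{K}{3n_0}\Big)^t
\le\Big(\frac{4e}{3q}\Big)^t\le e^{-4kmq}.
\]
So, the sum in (ii) is at most $9\,(49^{km}+1)\,e^{-4kmq}\le\eta$.

\emph{Condition (iii).} Since $P,Q\ge\mu/(2a)$, we have
$\nu_-(x)\ge(2a)^{-2km}p^{|x|}(1-p)^{n_0-|x|}$. Also,
$1/\binom{3n_0}{j}\ge p^j(1-p)^{3n_0-j}$. Hence, for every $y\in\Omega$,
\[
\tilde\nu_-(y)\ge(2a)^{-2km}p^K(1-p)^{n-K}\ge\gamma/|\Omega| .
\]
The last step holds because $K=pn$ is the mode of the binomial distribution, so its probability is
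at least $1/(n+1)$. Thus $|\psi(y)|\ge\gamma/|\Omega|$ whenever $f(y)=-1$. The fraction of points
with $f(y)=1$ is at most $\tilde\nu_-(f=1)/\gamma\le\eta/\gamma$.

\emph{Applying the lemma.} We have $\eta\le e^{-qD}$ and $\theta+2p\le3/q$, so
\[
\lambda\le(16q^2e^{-2q})^D+4(3/q)^D+e^{-qD}\le q^{-D/2}\le q^{-km/40}.
\]
Also, $\eta\le\sqrt\lambda$ and $\gamma\ge2^{-O(km)}$. By Lemma~\ref{lem:perm}, the family
$\ca=\ca(f,\psi)$ satisfies
\begin{equation}\label{eq:param}
\Var(\ca)\le q^{-km/40},\qquad \dc(\ca)\ge\tfrac12\gamma\,q^{km/80}\ge q^{km/100}.
\end{equation}

\emph{Choosing the parameters.} Now let $n$ be any large integer and $n\le s\le2^n$. Set
\[
k=\Big\lfloor\frac{\log s}{8aq_0^{12}}\Big\rfloor\ge1,\qquad
q=\Big\lfloor\Big(\frac n{8ak}\Big)^{1/12}\Big\rfloor\ge q_0 .
\]
The construction uses $8akq^{12}\le n$ variables. We let the functions ignore the remaining
variables and the distributions fix them to zero, which preserves \eqref{eq:param}. The formula has
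at most $m2^k\le n^{1/3}s^{1/2}\le s$ terms. Moreover, $k=\Theta(\log s)$,
$m=\Theta((n/\log s)^{1/3})$ and $\log q=\Theta(\log(2n/\log s))$, so $km\log q=\Theta(\Lambda)$. For
the read-once statement, take $k=1$ and define $q$ by the same formula. Then
$km\log q=\Theta(n^{1/3}\log n)$.
\end{proof}

\section{General Families of DNFs}

In this section we show that no choice of formulas and distributions does better than
Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:upper}
Let $4\le n\le s\le2^n$. For every $s$-term DNF $f$ there is a polynomial $G$ of degree
$O(n^{1/3}\log^{2/3}s)$ such that
\[
1\le f(x)G(x)\le2^{O(\Lambda)}\qquad\text{for all }x\in\cx .
\]
Consequently, the class of $s$-term DNFs has dimension complexity $2^{O(\Lambda)}$, and every family
$\ca$ labeled by such formulas has $\Var(\ca)\ge2^{-O(\Lambda)}$.
\end{theorem}

We now set $k=\lceil\log s\rceil$ and $m=\max\{3000,\lceil(n/k)^{1/3}\rceil\}$. Then $n\le km^3$,
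$km=O(n^{1/3}\log^{2/3}s)$ and $km\log m=O(\Lambda)$. We view each term $T$ of $f$ as a subset of the
$2n$ literals. For an input $x$, let $X$ be the set of the $n$ literals that are false at $x$. For sets
of literals $F$ and $S$, define
\[
I_F(x)=\ind\{F\subseteq X\},\qquad \AND_S(x)=\ind\{S\cap X=\emptyset\}.
\]
Note that $I_F$ has degree at most $|F|$.

The polynomial $G$ will be a weighted sum over small sets $C$ of false literals. The weights come from
a potential with a small range. Given $C$, adding a literal of a surviving term raises the potential,
apart from a few exceptional literals in each term.

\begin{lemma}\label{lem:potential}
One can assign to each set of literals $C$ a number $\Phi(C)\in[-km,2km]$ and a set of literals $U_C$,
such that:
\begin{enumerate}
\item[(a)] $|T\cap U_C|\le m^2(3k+|T\cap C|)$ for every term $T$.
\item[(b)] $\Phi(C\cup\{l\})\ge\Phi(C)+1/4$ for every literal $l\notin C\cup U_C$.
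\end{enumerate}
\end{lemma}

\begin{proof}
For sets of literals $C$ and $U$, define
\[
Z(C,U)=1+\sum_T\exp\Big(\frac{|T\cap U|}{m^2}-|T\cap C|\Big),\qquad
\Phi(C)=\max_U\Big\{\frac{|U|}{m^2}-m\ln Z(C,U)\Big\},
\]
and let $U_C$ be a maximizer. The range of $\Phi$ follows from $|U|\le2km^3$, $Z\ge1$ and
$Z(C,\emptyset)\le1+s\le e^k$. It also follows that $m\ln Z(C,U_C)=|U_C|/m^2-\Phi(C)\le3km$. So, each
summand of $Z(C,U_C)$ is at most $e^{3k}$, which is (a).

For (b), let $\rho$ be the fraction of $Z(C,U_C)$ contributed by the terms containing $l$. Adding $l$ to
$U_C$ multiplies $Z$ by $1+\rho(e^{1/m^2}-1)\le e^{2\rho/m^2}$. Since $U_C$ is a maximizer, we get
$1/m^2\le2\rho/m$, that is, $\rho\ge1/(2m)$. Adding $l$ to $C$ instead multiplies $Z$ by
$1-(1-1/e)\rho\le e^{-\rho/2}$. So, the potential grows by at least $m\rho/2\ge1/4$.
\end{proof}

Using this, we approximate a term so that large errors occur only at inputs on which the potential can be
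raised substantially.

\begin{lemma}\label{lem:term}
Let $T$ be a term and let $C$ be disjoint from $T$. There are a polynomial $g_{C,T}$ of degree $O(km)$ and
a collection $\cf_{C,T}$ of subsets of $T$ of size at most $k$, such that
\[
|g_{C,T}-\AND_T|\le\sum_{F\in\cf_{C,T}}32^{|F|-k}I_F\quad\text{on }\cx,
\]
and $\Phi(C\cup F)\ge\Phi(C)+|F|/4$ for every $F\in\cf_{C,T}$.
\end{lemma}

\begin{proof}
We build a tree whose nodes are pairs $(F,S)$ of disjoint subsets of $T$, with root $(\emptyset,T)$. A node
with $|F|=k$ has no children. If $|F|<k$, let $B=S\cap U_{C\cup F}$, list $S\setminus B$ as
$l_1,\dots,l_t$, and let $S_i=B\cup\{l_1,\dots,l_{i-1}\}$. The children of the node are
$(F\cup\{l_i\},S_i)$ for $i\in[t]$. Telescoping gives
\[
\AND_S=\AND_B-\sum_{i=1}^tI_{\{l_i\}}\AND_{S_i}.
\]
Applying this identity from the root downward, we get
\[
\AND_T=\sum_{\text{nodes}:\,|F|<k}(-1)^{|F|}I_F\,\AND_B
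+(-1)^k\sum_{\text{nodes}:\,|F|=k}I_F\,\AND_S .
\]
Different nodes have different sets $F$. Indeed, $F$ grows along each path, and in the subtree of the $i$-th
child it contains $l_i$ and no $l_j$ with $j>i$. Let $\cf_{C,T}$ be the collection of these sets. By
Lemma~\ref{lem:potential}(b), $\Phi(C\cup F)$ grows by at least $1/4$ along each edge.

By Lemma~\ref{lem:potential}(a), every $B$ has size at most $4km^2$. By Theorem~\ref{thm:and}, $\AND_B$ is
approximated to within $32^{-k}$ by a polynomial of degree $O(km)$. We obtain $g_{C,T}$ by substituting these
polynomials in the first sum and dropping the second sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Define
\[
w(C)=m^{20(\Phi(C)-\Phi(\emptyset))-3|C|},\qquad W(x)=\sum_{|C|\le60km}w(C)I_C(x).
\]
Fix an input $x$. We have $w(\emptyset)=1$ and $w(C)\le m^{60km-3|C|}$, so
\[
1\le W(x)\le m^{60km}(1+m^{-3})^n\le e^km^{60km}.
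\]
For $j>60km$ we have $\binom njm^{-3j}\le(ek/j)^j\le(2m)^{-j}$. So, the subsets of $X$ of size more than $60km$
have total weight at most one, and
\begin{equation}\label{eq:total}
\sum_{C\subseteq X}w(C)\le2W(x).
\end{equation}
For each term $T$, let $G_T=\sum_Cw(C)I_C\,g_{C,T}$, where the sum is over the sets $C$ of size at most $60km$ that
are disjoint from $T$. If $C$ meets $T$ then $I_C\AND_T=0$. Hence, by Lemma~\ref{lem:term},
\[
|G_T(x)-W(x)\AND_T(x)|\le\sum_C\sum_{F\in\cf_{C,T}}32^{|F|-k}\,w(C)\,I_{C\cup F}(x).
\]
Each pair in this sum satisfies $w(C)\le m^{-2|F|}w(C\cup F)$. It is determined by $F$ and by $C'=C\cup F$, which has
size at most $61km$. Using \eqref{eq:total} and $m\ge3000$, the sum is at most
\[
32^{-k}\sum_{C'\subseteq X,\ |C'|\le61km}w(C')\Big(1+\frac{32}{m^2}\Big)^{|C'|}
\le32^{-k}e^{1952k/m}\cdot2W(x)\le2\cdot16^{-k}W(x).
\]
There are at most $2^k$ terms, so these errors add up to at most $W(x)/4$. Let $G=4\sum_TG_T-2W$, which has degree
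$d=O(km)$. If $x$ satisfies exactly $j$ terms, then $|G(x)-(4j-2)W(x)|\le W(x)$. Therefore
\[
1\le W(x)\le f(x)G(x)\le4sW(x)\le m^{61km}=2^{O(\Lambda)}.
\]

We may take the same bound $d$ for all the formulas. The polynomial $G$ is a linear combination of the parities
$\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ with $|S|\le d$. Their number is at most
\[
m^{2d}(1+m^{-2})^n\le m^{2d}e^{km}=2^{O(\Lambda)},
\]
which bounds the dimension complexity. By Parseval's identity, the coefficient vector of $G$ has Euclidean norm at most
$m^{61km}$. For every distribution $\cd$ we have $\inner{f,G}_\cd\ge1$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:parity}
\sum_{|S|\le d}\inner{f,\chi_S}_\cd^2\ge m^{-122km}.
\end{equation}
Averaging over $\ca$, we find one $S$ with $\E_{(f,\cd)\sim\ca}\inner{f,\chi_S}_\cd^2\ge2^{-O(\Lambda)}$.
\end{proof}

\section{Approximation and Learnability of DNFs}

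We now derive the remaining results from the introduction. Throughout, $n$ is large, $n\le s\le2^n$, and $c$ is the constant
of Theorem~\ref{thm:main}. For a loss $\ell$, we write $L_{f(\cd)}(h)=\E_{x\sim\cd}\ell(h(x),f(x))$.

\subsection{Hardness of Approximation using Linear Classes}

The bound of \citet{MS20} on linear classes depends on the norm of the predictor. Since Theorem~\ref{thm:main} also bounds the
dimension complexity, we get the larger exponent with no such dependence.

\begin{corollary}
Let $\ell$ be a convex loss with $\ell(0,y)=\ell_0$ and $\ell'(0,y)=-y$. For every $\Psi:\cx\to\reals^N$ with $N<2^{c\Lambda}$,
there are an $s$-term DNF $f$ and a distribution $\cd$ such that
\[
L_{f(\cd)}\big(\inner{w,\Psi(\cdot)}\big)\ge\ell_0\qquad\text{for all }w\in\reals^N .
\]
Conversely, one embedding of dimension $2^{O(\Lambda)}$ achieves zero hinge-loss on every $s$-term DNF under every distribution.
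\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, for some $s$-term DNF $f$ no $w$ has a positive inner product with all the vectors $f(x)\Psi(x)$. So,
the origin lies in their convex hull, which means that $\E_{x\sim\cd}f(x)\Psi(x)=0$ for some $\cd$. The bound follows from
$\ell(\hat y,y)\ge\ell_0-\hat yy$. For the converse, use the parities and the polynomial $G$ from the proof of
Theorem~\ref{thm:upper}.
\end{proof}

For the embedding given by low-degree monomials, we get the order of the degree itself.

\begin{corollary}
The maximal threshold degree of an $s$-term DNF on $n$ variables is $\Theta(n^{1/3}\log^{2/3}s)$.
\end{corollary}

\begin{proof}
The upper bound is part of Theorem~\ref{thm:upper}. Let $d^*=n^{1/3}\log^{2/3}s\le n$, and note that
$d^*\log(en/d^*)=\Theta(\Lambda)$. The functions in Theorem~\ref{thm:main} all have the same threshold degree $d\geq1$. Write
$d=\delta d^*$, where we may assume that $\delta\le1$. There are at most $(en/d)^d$ monomials of degree at most $d$, so
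\[
c\Lambda\le d\log\frac{en}{d}\le\delta\Big(1+\log\frac1\delta\Big)\,d^*\log\frac{en}{d^*}.
\]
This bounds $\delta$ from below by a positive constant.
\end{proof}

\subsection{Hardness of Learning with Correlation Queries and Gradient-Descent}

A correlation query of tolerance $\tau$ specifies $\phi:\cx\to[-1,1]$ and receives $\inner{f,\phi}_\cd$ up to an error of $\tau$.
\citet{MS20} prove that reaching zero-one loss below $(1-\tau)/2$ on every member of $\ca$ takes at least $\tau^2/\Var(\ca)-1$ such
queries. Combining this with our two theorems, we get:

\begin{corollary}
Reaching zero-one loss below $(1-\tau)/2$ on all $s$-term DNFs under all distributions takes at least $\tau^22^{c\Lambda}-1$
correlation queries of tolerance $\tau$. Conversely, $2^{O(\Lambda)}$ non-adaptive correlation queries of tolerance
$2^{-O(\Lambda)}$ suffice to reach zero-one loss $\frac12-2^{-O(\Lambda)}$.
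\end{corollary}

\begin{proof}
For the first claim, use the family of Theorem~\ref{thm:main}. For the second, \eqref{eq:parity} shows that one of the
$2^{O(\Lambda)}$ parities has absolute correlation at least $\epsilon=2^{-O(\Lambda)}$ with the target. Query all of them with tolerance
$\epsilon/4$, and return the one whose answer is largest in absolute value, multiplied by the sign of that answer. Its correlation with
the target is at least $\epsilon/2$.
\end{proof}

Finally, consider noisy gradient-descent on the hinge-loss, as defined by \citet{MS20}. The model $h_w$, with $w\in\reals^N$, is
differentiable, with $\norm{\nabla_wh_w(x)}\le B$ everywhere and $|h_{w_0}|\le1/2$ at initialization. Each of the $T$ steps uses the
population gradient plus i.i.d.\ noise, rounded to $\Delta\mathbb Z^N$. The noise lies in $\Delta\mathbb Z^N$ and has norm at most
$\sigma$, and the step size is at most $1/(2\sigma BT)$. They prove that if $T\le\Delta^2/(32B^2N\Var(\ca))$, then the expected final loss
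on some member of $\ca$ is at least $\frac34(1-\sqrt{8\Var(\ca)})$. With Theorem~\ref{thm:main}, this gives:

\begin{corollary}
In this setting, if $T\le2^{c\Lambda}\Delta^2/(32B^2N)$, then there are an $s$-term DNF $f$ and a distribution $\cd$ for which
\[
\E L_{f(\cd)}(h_{w_T})\ge\frac34\Big(1-\sqrt8\cdot2^{-c\Lambda/2}\Big).
\]
\end{corollary}

\begin{remark}
For polynomial-size DNFs, the variance, dimension, query and gradient bounds all have the exponent $n^{1/3}\log^{5/3}n$. By
Theorem~\ref{thm:upper}, a hardness result of a larger order cannot come from a better bound on the variance.
\end{remark}

\end{document}
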